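# On the Powerball Method with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powerball method raises each entry of the gradient to a power $\gamma\in(0,1)$. Its continuous-time version reaches the minimizer in finite time, but with a constant step size $\alpha$ the iterates almost never converge. We determine what they do instead. For a class of smooth functions with nondegenerate critical points, convex or not, and for small $\alpha$, every trajectory settles into an oscillation of period at most two. The iterates typically stay at a distance of order $\rho=\alpha^{1/(1-\gamma)}$ from a critical point, while the midpoint of two consecutive iterates comes within $O(\rho^2)$ of it. On a strongly convex quadratic, the midpoints converge to the exact minimizer for every step size and every starting point. We also show that the oscillation selects a diagonal preconditioner which solves a natural semidefinite program to within a factor $1/\gamma$, in every dimension.

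*Keywords:* Powerball method, Euler discretization, Periodic orbits, Lyapunov function, Diagonal preconditioning

## 1. Introduction

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x(k+1)=T(x(k)),\qquad T(x)=x-\alpha\,\sigma(\nabla f(x)). \tag{1.1}$$

Here $\sigma$ applies $t\mapsto\operatorname{sign}(t)|t|^\gamma$ to each entry, $\gamma\in(0,1)$, and $\alpha>0$ is constant. This is the gradient Powerball method of Yuan et al. (2016), obtained by applying Euler's scheme to

$$\dot x=-\sigma(\nabla f(x)). \tag{1.2}$$

For strongly convex $f$, Yuan et al. proved that eq. (1.2) converges in finite time. They also proved a linear rate for the discrete method, with step sizes recomputed at each iteration.

A constant step behaves differently. Well within distance

$$\rho=\alpha^{1/(1-\gamma)}$$

of the minimizer, each step overshoots so far that the minimizer repels. General results on Euler schemes for homogeneous finite-time systems confine the iterates to a neighborhood of the equilibrium (Efimov et al., 2017). The motion inside that neighborhood, usually called chattering, has been described for special sliding-mode systems (Galias and Yu, 2012; Behera and Bandyopadhyay, 2015).

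In this paper, we ask what the chattering of the Powerball method looks like and what it reveals about $f$. We prove that it has period two in every dimension. Its center locates the critical point to second order, and its shape gives a nearly optimal diagonal bound on the Hessian. Throughout, $|\cdot|$ is the Euclidean norm and

$$g(k)=\nabla f(x(k)),\qquad \bar x(k)=\tfrac12\big(x(k)+x(k+1)\big).$$

Section 2 introduces the Lyapunov function behind our results, which are stated in Section 3. Section 4 treats the one-bit and Newton variants. Section 5 gives examples, including some that show the limits of the theorems. Section 6 discusses related work, and the appendices contain the proofs.

## 2. Intuition from Lyapunov Functions

A *two-cycle* is a pair $(a,b)$ with $T(a)=b$ and $T(b)=a$, where we allow $a=b$. Since $\sigma$ is odd and injective, this means that for some $g$,

$$\nabla f(a)=g,\qquad \nabla f(b)=-g,\qquad a-b=\alpha\sigma(g). \tag{2.1}$$

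If $f$ is quadratic, its gradient therefore vanishes at the midpoint of every two-cycle.

Suppose that $\nabla f$ has a continuously differentiable inverse, possibly local, on a ball $\mathcal B$ centered at the origin. This inverse is $\nabla\phi$, where $\phi$ is the Legendre transform: $\phi(u)=u\cdot x-f(x)$ when $u=\nabla f(x)$. Then eq. (2.1) says that $g$ is a critical point of

$$E(u)=\phi(u)+\phi(-u)-\alpha V(u),\qquad V(u)=\frac1{1+\gamma}\sum_{i=1}^n|u_i|^{1+\gamma}. \tag{2.2}$$

The function $V(\nabla f)$ is the Lyapunov function that Yuan et al. use for eq. (1.2). It enters $E$ with a negative sign. Write $B_F(u,v)=F(u)-F(v)-\nabla F(v)\cdot(u-v)$ for the Bregman remainder of a function $F$. The following identity is proved in Appendix A.

**Proposition 1.** *If $x(k)=\nabla\phi(u)$ and $x(k+1)=\nabla\phi(v)$ with $u,v\in\mathcal B$, then*

$$E(v)-E(u)=B_\phi(-v,u)-B_\phi(-u,v)-\alpha B_V(-v,u).$$

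All three remainders have the same increment $-(u+v)$. For a quadratic the first two cancel, so $E$ decreases at every step size. In general, their difference is controlled by the variation of $\nabla^2\phi$. On a ball of radius $O(\rho)$ this variation tends to zero with $\alpha$, whereas the curvature of $\alpha V$ stays bounded below. The argument does not require $f$ to be convex, and we use the following class.

**Definition 1.** *A function $f$ is admissible if it is $C^2$ and bounded below, its gradient is $L$-Lipschitz, $\liminf_{|x|\to\infty}|\nabla f(x)|>0$, and its Hessian is nonsingular at every critical point.*

Every strongly convex $C^2$ function with Lipschitz gradient is admissible. Logistic regression with a positive $\ell_2$ penalty is admissible and real analytic.

## 3. Convergence Analysis

We first describe all trajectories. The proofs of Theorem 1, Corollary 1 and Remark 1 are in Appendix B.

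**Theorem 1.** *Let $f$ be admissible. There are $\alpha_0,C>0$, depending only on $f$ and $\gamma$, with the following property. For every $\alpha\le\alpha_0$ and every $x(0)$, there are a critical point $z$ and an index $k_0$ such that:*

*(a) $\sum_{k\ge k_0}|g(k)+g(k+1)|^2\le C\rho^2$. Moreover, $x(k+2)-x(k)\to0$, and every accumulation point belongs to a two-cycle.*

*(b) Either $x(k)=z$ for all large $k$, or $\rho/C\le|x(k)-z|\le C\rho$ for all large $k$.*

*(c) If $\nabla^2f$ is locally Lipschitz, then $\limsup_k|\bar x(k)-z|\le C\rho^2$.*

*(d) If $f$ is real analytic, then $(x(2k),x(2k+1))$ converges to a two-cycle.*

**Corollary 1.** *Let $f$ be a strongly convex quadratic with minimizer $x^\star$. For every $\alpha>0$ and every $x(0)$, the iterates converge to a two-cycle and $\bar x(k)\to x^\star$.*

**Remark 1.** *If $f$ is strongly convex with coefficient $m$ and its Hessian is $M$-Lipschitz, Theorem 1 applies whenever $4MK^{2-\gamma}\rho\le\gamma m^3$, where $K=nL^{1/(1-\gamma)}\sqrt{2L/m}$. The order $\rho^2$ in (c) is attained in one dimension by any smooth admissible $f$ with $f'''(z)\ne0$.*

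There may be many two-cycles, so we next ask which ones are selected. To a cycle as in eq. (2.1) we attach the matrix

$$P=\alpha^{-1}\operatorname{diag}\big(|g_1|^{1-\gamma},\dots,|g_n|^{1-\gamma}\big).$$

If $P\succ0$, the Powerball step on the cycle is the preconditioned gradient step $-P^{-1}\nabla f$, and the derivative of $T$ there is $I-\gamma P^{-1}\nabla^2f$. We call the cycle *stable* if

$$P\succ0\quad\text{and}\quad \gamma P^{-1}\preceq\nabla^2f(a)^{-1}+\nabla^2f(b)^{-1}. \tag{3.1}$$

This is the condition $\nabla^2E(g)\succeq0$.

**Theorem 2.** *Let $f$ be admissible and real analytic. For all sufficiently small $\alpha$ outside a countable set, and for almost every $x(0)$, the limiting two-cycle is stable and $z$ is a local minimizer. The countable set is empty if $f$ is strongly convex. If $f$ is also quadratic, the conclusion holds for every $\alpha>0$.*

*Proof.* See Appendix C. □

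For $H\succ0$ and a diagonal $D\succ0$, all orbits of $x\mapsto x-D^{-1}Hx$ are bounded exactly when $2D\succeq H$. Small entries of $D$ correspond to long steps. We measure the best possible choice by

$$\tau(H)=\min\{\|D\|_r:\ D\text{ diagonal},\ 2D\succeq H\},\qquad r=\frac{1+\gamma}{1-\gamma}, \tag{3.2}$$

where $\|D\|_r=(\sum_iD_{ii}^r)^{1/r}$.

**Theorem 3.** *Let $(a,b)$ be a stable two-cycle. Suppose that $(1-\eta)H\preceq\nabla^2f\preceq(1+\eta)H$ on the segment $[a,b]$, with $H\succ0$ and $0\le\eta<1$. Then*

$$2P\succeq\gamma(1-\eta)H\qquad\text{and}\qquad \gamma(1-\eta)\,\tau(H)\le\|P\|_r\le(1+\eta)\,\tau(H).$$

*Proof.* See Appendix D. □

**Remark 2.** *For a quadratic, $\eta=0$. From almost every start, $P/\gamma$ is then feasible for eq. (3.2) and within a factor $1/\gamma$ of optimal, regardless of $n$, $\alpha$ and the condition number. In the general setting of Theorem 2, one can take $H=\nabla^2f(z)$ and $\eta\to0$ as $\alpha\to0$.*

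Finally, we bound the speed of convergence. Let $\|H\|_\infty$ be the largest absolute row sum of $H$, and define the binomial averages

$$\hat x(k)=2^{-k}\sum_{j=0}^k\binom kj x(j).$$

**Theorem 4.** *For each $\gamma$, almost every positive definite matrix $H$ has the following properties. Let $f$ be strongly convex with coefficient $m$, with Lipschitz gradient, $M$-Lipschitz Hessian and $\nabla^2f(x^\star)=H$.*

*(a) There are $\alpha_0,C>0$ such that, for all $\alpha\le\alpha_0$, all $x(0)$ and all $\epsilon>0$, the number of indices $k$ with $|\bar x(k)-x^\star|>\epsilon+CM\rho^2$ is at most*

$$\frac{2|g(0)|^{1-\gamma}}{(1-\gamma)m\alpha}+C\log\Big(2+\frac\rho\epsilon\Big).$$

*For quadratic $f$, this holds with $M=0$ for every $\alpha>0$.*

*(b) If $f$ is quadratic, then for every $\alpha>0$ and almost every $x(0)$, the midpoints converge linearly and*

$$\limsup_{k\to\infty}|\hat x(k)-x^\star|^{1/k}\le\max\Big\{\frac12,\ 1-\frac{\gamma m}{\|H\|_\infty}\Big\}.$$

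*Proof.* See Appendix E. □

**Remark 3.** *Keeping the iterates within $\epsilon$ of $x^\star$ requires $\rho=O(\epsilon)$, unless they hit $x^\star$ exactly. Covering a fixed initial distance then takes at least of order $\epsilon^{-(1-\gamma)}$ steps. For midpoints, $\rho=\sqrt\epsilon$ gives accuracy $O(\epsilon)$, and (a) reduces the count to $O(\epsilon^{-(1-\gamma)/2})$.*

**Remark 4.** *We have $\|H\|_\infty\le\sqrt{s}\,L$ if each row of $H$ has at most $s$ nonzero entries. The proof of Theorem 1 of Yuan et al. (2016) gives the factor $1-m/(nL)$ for function values, using step sizes that depend on $L$. The rate in (b) is asymptotic and limited to quadratics, but it requires no information about $f$.*

## 4. Variants of the Powerball Method

### 4.1. One-bit gradient descent method

For $\gamma=0$, the function $V$ is no longer strongly convex on bounded sets. The period-two property survives for quadratics but fails in general.

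**Proposition 2.** *Let $\gamma=0$, with $\operatorname{sign}(0)=0$. On a strongly convex quadratic, every trajectory enters a two-cycle after finitely many steps. However, there is an admissible, analytic, strongly convex function on $\mathbb R^2$ that has a nonempty open set of points of period four for every $\alpha\in(0,\pi)$.*

*Proof.* See Appendix F. □

The accuracy of the midpoints is also lost. For $f(x)=x^2/2$, every pair $(a,a-\alpha)$ with $0<a<\alpha$ is a two-cycle.

### 4.2. Newton Powerball method

On a strongly convex quadratic with Hessian $H$, the iteration $x(k+1)=x(k)-\alpha H^{-1}\sigma(g(k))$ gives

$$g(k+1)=g(k)-\alpha\sigma(g(k)).$$

This is eq. (1.1) for the function $|x|^2/2$. By Corollary 1, $g(k)+g(k+1)\to0$, so the Newton Powerball midpoints also converge to $x^\star$ for every step size. The next section gives their rate.

## 5. Examples

*Diagonal Hessians.* For a strongly convex quadratic with diagonal $H$, the coordinates decouple. Each one either reaches its optimal value exactly or tends to the cycle with $2P_{ii}=H_{ii}$, where the derivative of $T$ is $1-2\gamma$. The midpoints thus converge with asymptotic factor at most $|1-2\gamma|$, whatever the condition number.

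For $\gamma=1/2$ the convergence is quadratic. With $f(x)=x^2/2$ and $\alpha=2$, we have $1-|T(x)|=(1-\sqrt{|x|})^2$ for $|x|\le4$, which gives Table 1.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x(k)$ | $2$ | $-0.82843$ | $0.99193$ | $-0.99998$ | $1.00000$ |
| $\bar x(k)$ | $0.59$ | $0.082$ | $-4.0\times10^{-3}$ | $8.2\times10^{-6}$ | $-3.3\times10^{-11}$ |

Table 1: The iterates oscillate while their midpoints converge.

*Sharpness of Theorem 3.* A stable cycle of a diagonal quadratic has $P=H/2$, so $\|P\|_r=\tau(H)$. For the other bound, take $\alpha=1$ and $1\le\lambda<1/\gamma$. Let $H$ have eigenvalue $2$ on $(1,1)$ and eigenvalue $2\lambda$ on $(1,-1)$. For $f(x)=x^THx/2$, the points $\pm(\frac12,\frac12)$ form an attracting cycle with $P=I$. Every feasible $D$ in eq. (3.2) has trace at least $2\lambda$, and $\lambda I$ is feasible. Hence $\|P\|_r/\tau(H)=1/\lambda$, which can be arbitrarily close to $\gamma$.

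*Period three.* Fix any $\gamma\in(0,1)$. Choose $t>1$ with $t-t^\gamma=\frac12$, put $s=\frac12-2^{-\gamma}<0$, and define $\kappa$ by $(\kappa|s|)^\gamma=t-s$. Let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=\kappa x^2/2$ for $x<0$. This function is strongly convex with Lipschitz gradient. For every $\alpha$ it has the orbit

$$\rho t\ \mapsto\ \rho/2\ \mapsto\ \rho s\ \mapsto\ \rho t,$$

and hence orbits of every period (Li and Yorke, 1975). So the $C^2$ assumption in Theorem 1 cannot be dropped.

Convolving $f$ with a smooth even probability density supported in $(s,-s)$ gives an admissible function that keeps this orbit for all $\alpha\ge1$. So a bound on the step size is also necessary.

## 6. Discussion

Period-two theorems based on Lyapunov functions go back to Goles and Olivos (1980) for symmetric threshold networks and Marcus and Westervelt (1989) for their analog versions. The first half of Proposition 2 adapts their argument. In optimization, two-cycles on quadratics were established for normalized gradient descent by Arora et al. (2022) and for sharpness-aware minimization by Bartlett et al. (2023). The latter also reverse the sign of every second iterate to obtain descent on a potential. Maddison et al. (2021) analyze nonlinear gradient transformations through the Legendre transform, at step sizes for which the iterates converge.

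The new ingredient here is Proposition 1. It gives an exact Lyapunov function for the oscillation when the objective is neither quadratic nor convex and the method is not rotation invariant.

Theorem 3 is related to work on the edge of stability. Cohen et al. (2025) derive, from a heuristic averaged model, a semidefinite program for the preconditioner of RMSProp. Islamov et al. (2026) study edge-of-stability behavior for non-Euclidean gradient descent. Up to scaling, eq. (3.2) is dual to the relaxation of the $\ell_p$ Grothendieck problem in Kindler et al. (2010), with $p=1+1/\gamma$. We have not treated singular Hessians, or rates for the exceptional matrices in Theorem 4.

## Appendix A. Proof of Proposition 1

Put $e=u+v$. The definition of the Bregman remainder and the evenness of $V$ give

$$\begin{aligned}
\phi(v)-\phi(-u)&=\nabla\phi(v)\cdot e-B_\phi(-u,v),\\
\phi(-v)-\phi(u)&=-\nabla\phi(u)\cdot e+B_\phi(-v,u),\\
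V(v)-V(u)&=-\sigma(u)\cdot e+B_V(-v,u).
\end{aligned}$$

Add the first two lines and subtract $\alpha$ times the third. The terms linear in $e$ cancel, because eq. (1.1) reads $\nabla\phi(v)-\nabla\phi(u)+\alpha\sigma(u)=0$. □

## Appendix B. Proof of Theorem 1

From now on we write $x_k$, $g_k$ and $e_k=g_k+g_{k+1}$. In this appendix, implied constants depend only on $f$ and $\gamma$. We use $\alpha\rho^\gamma=\rho$ and

$$u\cdot\sigma(u)\ge|u|^{1+\gamma},\qquad |u|^{2\gamma}\le|\sigma(u)|^2\le n^{1-\gamma}|u|^{2\gamma}.$$

The critical set is compact and discrete, hence finite. By the inverse function theorem and the condition at infinity, there is $\delta>0$ such that $\{|\nabla f|\le\delta\}$ is a disjoint union of compact sets $U_z$, one for each critical point $z$. Moreover, $\nabla f$ is a diffeomorphism near $U_z$ and maps $U_z$ onto $\{|u|\le\delta\}$. Each $U_z$ thus has a Legendre transform $\phi$, with $\nabla\phi(0)=z$ and $\nabla^2\phi=(\nabla^2f)^{-1}$ at corresponding points. Let $\ell$ bound the norms of all these Hessians.

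**Lemma 1.** *There is $K>0$ such that, for small $\alpha$, every trajectory eventually stays in a single $U_z$ and satisfies $|g_k|\le K\rho<\delta$.*

*Proof.* Put $G=nL^{1/(1-\gamma)}\rho$, and call $k$ *low* if $|g_k|\le G$. The Lipschitz condition gives

$$f(x_{k+1})-f(x_k)\le-\alpha|g_k|^{2\gamma}\Big(|g_k|^{1-\gamma}-\tfrac12G^{1-\gamma}\Big). \tag{B.1}$$

A low step increases $f$ by at most $\alpha G^{1+\gamma}/2\le G^2/(2L)$. Any other step decreases it by at least $\alpha|g_k|^{1+\gamma}/2$. Since $f$ is bounded below, there are infinitely many low indices.

For small $\alpha$, a low iterate lies within $\ell G$ of a critical point $z_k$, so $f(x_k)=f(z_k)+O(\rho^2)$. For consecutive low indices $k<l$, it follows that

$$\frac\alpha2\sum_{k<j<l}|g_j|^{1+\gamma}\le f(z_k)-f(z_l)+C_1\rho^2.$$

Take $C_1\rho^2$ smaller than every gap between distinct critical values. Then $f(z_l)\le f(z_k)$, so these values are eventually constant. From then on, every index $j$ is low or satisfies $|g_j|^{1+\gamma}\le2C_1\rho^{1+\gamma}$. This gives $K$. The steps now have length $O(\rho)$, which for small $\alpha$ is less than the distance between distinct sets $U_z$. □

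Let $k_0$ be an index from which Lemma 1 holds, and let $\mathcal B=\{|u|\le K\rho\}$. On $\mathcal B$, the function $\alpha V$ is strongly convex with coefficient

$$c=\alpha\gamma(K\rho)^{\gamma-1}=\gamma K^{\gamma-1},$$

which does not depend on $\alpha$. By continuity, we can decrease $\alpha_0$ so that

$$\|\nabla^2\phi(u)-\nabla^2\phi(v)\|\le c/2\qquad(u,v\in\mathcal B). \tag{B.2}$$

By Taylor's formula with integral remainder, the two $B_\phi$ terms in Proposition 1 differ by at most $c|u+v|^2/4$. Therefore

$$E(g_{k+1})\le E(g_k)-\frac c4|e_k|^2\qquad(k\ge k_0). \tag{B.3}$$

*Part (a).* On $\mathcal B$ we have $E=E(0)+O(\rho^2)$, so summing eq. (B.3) gives the stated bound. Thus $e_k\to0$, and

$$x_{k+2}-x_k=-\alpha\big(\sigma(g_{k+1})-\sigma(-g_k)\big)\to0.$$

Since $T$ is continuous, every accumulation point is fixed by $T^2$.

*Part (b).* We have $|g_k|/L\le|x_k-z|\le\ell|g_k|$, so it suffices to bound $|g_k|$ below when no $g_k$ vanishes. Put $\beta=(3\ell)^{-1/(1-\gamma)}\rho$. From

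$$\alpha|g_k|^\gamma\le|x_{k+1}-x_k|\le\ell(|g_k|+|g_{k+1}|)$$

we get $|g_{k+1}|\ge2|g_k|$ whenever $|g_k|\le\beta$. Hence $|g_k|>\beta$ infinitely often. For large $k$ we also have $|e_k|\le\beta/2$. These two facts show that the inequality $|g_k|\ge\beta/2$ is eventually reached and then preserved.

*Part (c).* Write

$$2(\bar x(k)-z)=\big[\nabla\phi(g_k)+\nabla\phi(-g_k)-2\nabla\phi(0)\big]+\big[\nabla\phi(g_{k+1})-\nabla\phi(-g_k)\big]. \tag{B.4}$$

The first bracket is $O(\rho^2)$ when $\nabla^2\phi$ is Lipschitz. The second has norm at most $\ell|e_k|$, which tends to zero.

*Part (d).* We follow Absil et al. (2005). The iteration gives

$$|\nabla E(g_k)|=|\nabla\phi(g_{k+1})-\nabla\phi(-g_k)|\le\ell|e_k|. \tag{B.5}$$

Let $E_\infty=\lim E(g_k)$. If this value is attained, eq. (B.3) gives $e_k=0$ for large $k$.

Otherwise, we use the Kurdyka–Łojasiewicz inequality. Near the compact ball $\mathcal B$, the function $E$ is $C^1$ and is built from an analytic function and real powers. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. By Kurdyka (1998), in the concave and uniform form of Attouch et al. (2010) and Bolte et al. (2014), there is a continuous, increasing, concave $\Psi$ with $\Psi(0)=0$, differentiable away from $0$, such that

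$$\Psi'(E(u)-E_\infty)\,|\nabla E(u)|\ge1$$

whenever $u\in\mathcal B$ and $E(u)-E_\infty$ is positive and small enough. With eqs. (B.3) and (B.5), concavity gives, for large $k$,

$$\Psi(E(g_k)-E_\infty)-\Psi(E(g_{k+1})-E_\infty)\ge\frac c{4\ell}|e_k|.$$

In both cases $\sum|e_k|<\infty$. Thus $(-1)^kg_k$ converges, and so do $x_{2k}$ and $x_{2k+1}$. □

*Proof of Corollary 1.* For a quadratic, $(x_k-x^\star)/\rho$ obeys an iteration that does not involve $\alpha$. Theorem 1 therefore holds for every step size. The first bracket in eq. (B.4) vanishes because $\nabla\phi$ is affine. □

*Proof of Remark 1.* Under strong convexity, $\phi$ is defined globally and $\ell=1/m$. From the first low index on, eq. (B.1) gives $f(x_k)-f(x^\star)\le G^2/m$, and hence $|g_k|\le\sqrt{2L/m}\,G=K\rho$. Since $\nabla^2\phi$ is $M/m^3$-Lipschitz, the stated condition implies eq. (B.2). In one dimension, the first bracket in eq. (B.4) is $(\phi'''(0)+o(1))g_k^2$ as $\alpha\to0$, and $\phi'''(0)=-f'''(z)/f''(z)^3$. By (b), this has order $\rho^2$ unless the trajectory hits $z$. □

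## Appendix C. Proof of Theorem 2

We use the covering argument of Lee et al. (2016). The usual stable manifold theorem does not suffice, since $T$ need not be differentiable where a partial derivative of $f$ vanishes. However, $\sigma^{-1}$ is $C^1$, so we work with the relation

$$\nabla f(x_k)-\sigma^{-1}\big((x_k-x_{k+1})/\alpha\big)=0. \tag{C.1}$$

**Lemma 2.** *For small $\alpha$, let $(a,b)$ be a two-cycle in $U_z$ with $|g|\le K\rho$ that is not stable. It has a neighborhood $\mathcal N\subset\mathbb R^{2n}$ such that the set*

$$W=\{x_0:\ (x_{2j},x_{2j+1})\in\mathcal N\text{ for all }j\ge0\}$$

*has measure zero.*

*Proof.* Put $H_a=\nabla^2f(a)$, $H_b=\nabla^2f(b)$ and $\Theta=P/\gamma$, so that $0\preceq\Theta\preceq I/c$. Take two trajectories starting in $W$, and let $w_j$ be the difference of their pairs $(x_{2j},x_{2j+1})$. Linearizing eq. (C.1) gives

$$A_0w_j+A_1w_{j+1}=\zeta_j,\qquad
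A_0=\begin{pmatrix}H_a-\Theta&\Theta\\0&H_b-\Theta\end{pmatrix},\quad
A_1=\begin{pmatrix}0&0\\\Theta&0\end{pmatrix}.$$

Here $|\zeta_j|\le\eta(|w_j|+|w_{j+1}|)$, and $\eta\to0$ as $\mathcal N$ shrinks.

The polynomial $\chi(\mu)=\det(A_0+\mu A_1)$ has degree at most $\operatorname{rank}\Theta$. If $H_a$ and $H_b$ are replaced by $H=\nabla^2f(z)$, then

$$\chi(t^2)=\det\big(H-(1-t)\Theta\big)\det\big(H-(1+t)\Theta\big).$$

Neither factor vanishes identically, since $\det H\ne0$. As $\Theta$ lies in a fixed compact set, $\chi\not\equiv0$ for all the cycles considered once $\alpha$ is small.

Let $s$ count the roots of $\chi$ in the closed unit disk, with multiplicity. We claim that $s<n$. This is clear if $P$ is singular. Otherwise, the cycle is not stable because

$$Q=H_a^{-1}+H_b^{-1}-\Theta^{-1}$$

has a negative eigenvalue. In this case the roots of $\chi$ are the eigenvalues of $J=(I-\Theta^{-1}H_b)(I-\Theta^{-1}H_a)$.

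Let $H_k=H_a$ for even $k$ and $H_k=H_b$ for odd $k$. Consider $\xi_{k+1}=(I-\Theta^{-1}H_k)\xi_k$, and put $y_k=(-1)^kH_k\xi_k$ and $v_k=y_{k+1}-y_k$. Then $H_{k+1}^{-1}v_k=-Qy_k$. By eq. (B.2), the numbers $q_k=y_k^TQy_k$ satisfy

$$q_{k+1}-q_k=v_k^T\big(H_k^{-1}-H_{k+1}^{-1}-\Theta^{-1}\big)v_k
\le-\frac c{2\ell^2}|Qy_k|^2\le-\frac{c\lambda}{2\ell^2}|q_k|,$$

where $\lambda$ is the least modulus of a nonzero eigenvalue of $Q$. Choosing $q_0<0$ makes $|q_k|$ grow geometrically. Thus $J$ has an eigenvalue outside the closed unit disk, and the claim follows.

By the Weierstrass form of a regular matrix pencil (Gantmacher, 1959, Chapter XII), there are real invertible matrices $S_1,S_2$ with

$$S_1(A_0+\mu A_1)S_2=\operatorname{diag}(\mu I_s-J_1,\ I-\mu J_2).$$

Here $J_1$ has spectral radius at most $1$. The matrix $J_2$ collects the reciprocals of the other roots and the nilpotent part, so its spectral radius is less than $1$. Choose $R>1$ and norms with $\|J_1\|<R$ and $\|J_2\|<1/R$.

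Write $w_j=S_2(p_j,p_j')$ with $p_j\in\mathbb R^s$. Then

$$p_{j+1}=J_1p_j+O(|\zeta_j|),\qquad p_j'=J_2p_{j+1}'+O(|\zeta_j|).$$

All these sequences are bounded. In the weighted norm $[w]=\sup_jR^{-j}|w_j|$ we obtain

$$[p]\le|p_0|+R^{-1}\|J_1\|[p]+O(\eta)[w],\qquad [p']\le R\|J_2\|[p']+O(\eta)[w],$$

with constants depending on the cycle but not on $\mathcal N$. For small $\eta$ this gives $|w_0|=O(|p_0|)$. Therefore $W$ is a Lipschitz image of a subset of $\mathbb R^s$, and has measure zero. □

Countably many of the neighborhoods $\mathcal N$ cover all the cycles in Lemma 2. A trajectory converging to such a cycle eventually enters one of the corresponding null sets $W$. It thus suffices to show that preimages of null sets under $T$ are null.

No $\partial_if$ vanishes identically, since the Hessian is nonsingular at a critical point. By analyticity, the open set $\Omega$ on which all partial derivatives are nonzero has full measure. On $\Omega$, the function

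$$\det T'(x)=\det\big(I-\alpha\gamma\operatorname{diag}(|\partial_if(x)|^{\gamma-1})\nabla^2f(x)\big)$$

is analytic in $x$. For fixed $x$, it is a polynomial in $\alpha$ with constant term $1$. Choose a point in each of the countably many components of $\Omega$, and exclude the roots of the corresponding polynomials. For every remaining $\alpha$, the map $T$ is a local diffeomorphism on an open set of full measure, as required.

If $f$ is strongly convex, the components of $\Omega$ are the preimages of the open orthants under $\nabla f$. In each of them $T'\to I$ as all $|\partial_if|\to\infty$, so no $\alpha$ needs to be excluded. For quadratics, scaling removes the bound on $\alpha$.

Finally, a stable cycle has $H_a^{-1}+H_b^{-1}\succeq cI$. By eq. (B.2), $\nabla^2f(z)^{-1}\succeq0$. This matrix is nonsingular, so $z$ is a local minimizer. □

## Appendix D. Proof of Theorem 3

By eq. (3.1), $\gamma P^{-1}\preceq2(1-\eta)^{-1}H^{-1}$. Inverting gives $2P\succeq\gamma(1-\eta)H$, and hence the lower bound on $\|P\|_r$.

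For the upper bound, put $d=a-b=\alpha\sigma(g)$ and $S=\sum_i|g_i|^{1+\gamma}$, where subscripts denote entries. Then $\|P\|_r=S^{1/r}/\alpha$. For any feasible $D$,

$$2\alpha S=d\cdot(\nabla f(a)-\nabla f(b))\le(1+\eta)\,d^THd\le2(1+\eta)\alpha^2\sum_iD_{ii}|g_i|^{2\gamma}.$$

The exponent conjugate to $r$ is $(1+\gamma)/(2\gamma)$. By Hölder's inequality, the last sum is at most $\|D\|_rS^{1-1/r}$. Thus $\|P\|_r\le(1+\eta)\|D\|_r$. □

## Appendix E. Proof of Theorem 4

**Lemma 3.** *For almost every $H\succ0$, the function $F_0(v)=v^TH^{-1}v-V(v)$ has finitely many nonzero critical points. At each of them, all entries of $v$ are nonzero and $\nabla^2F_0(v)$ is nonsingular.*

*Proof.* The critical points solve $H\sigma(v)=2v$. Partition $\mathbb R^n\setminus\{0\}$ into finitely many manifolds according to the sign pattern of $v$. On each, the map $(H,v)\mapsto H\sigma(v)-2v$ is smooth, and its derivative in the symmetric matrix $H$ is onto $\mathbb R^n$. By parametric transversality, zero is a regular value of the map in $v$ for almost every $H$. This excludes solutions on manifolds of dimension less than $n$, and makes the others nondegenerate. The nonzero solutions are bounded away from zero and infinity, since $\gamma<1$. They form a compact discrete set. □

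Fix such an $H$.

*Part (a).* As in the proof of Remark 1, we may take $k_0$ to be the first low index. For $k<k_0$, the gaps $\Delta_k=f(x_k)-f(x^\star)$ satisfy $\Delta_{k+1}\le\Delta_k-\frac\alpha2(2m\Delta_k)^{(1+\gamma)/2}$. By concavity, each of these steps decreases $\Delta_k^{(1-\gamma)/2}$ by at least $\frac{1-\gamma}4\alpha(2m)^{(1+\gamma)/2}$. Since $\Delta_0\le|g_0|^2/(2m)$,

$$k_0\le\frac{2|g_0|^{1-\gamma}}{(1-\gamma)m\alpha}.$$

For $k\ge k_0$, eq. (B.4) gives $|\bar x(k)-x^\star|\le|e_k|/(2m)+CM\rho^2$. It remains to count the indices $k\ge k_0$ with $|e_k|>2m\epsilon$.

Put $F_\rho(v)=\rho^{-2}(E(\rho v)-E(0))$. As $\rho\to0$, the difference $F_\rho-F_0$ tends to zero in $C^2$ on bounded sets. The following estimates therefore hold uniformly for small $\rho$.

- Near each nonzero critical point of $F_0$, there is a critical point $v_\rho$ of $F_\rho$, with $|v-v_\rho|=O(|\nabla F_\rho(v)|)$ and $|F_\rho(v)-F_\rho(v_\rho)|=O(|v-v_\rho|^2)$.
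- Near zero, $|\nabla F_\rho(v)|\ge|v|^\gamma/2$ and $|F_\rho(v)|=O(|v|^{1+\gamma})$.
- On the rest of $\{|v|\le K\}$, $|\nabla F_\rho|$ is bounded below by a positive constant.

Scaling back, there is a set $\mathcal V$ of at most $N$ numbers, all equal to $E(0)+O(\rho^2)$, such that

$$\operatorname{dist}(E(u),\mathcal V)\le C_2|\nabla E(u)|^2\qquad(u\in\mathcal B).$$

Here $N$ and $C_2$ do not depend on $\alpha$. By eqs. (B.3) and (B.5), each index to be counted satisfies

$$E(g_k)-E(g_{k+1})\ge c_1\max\{\epsilon^2,\operatorname{dist}(E(g_k),\mathcal V)\}$$

for a constant $c_1>0$.

Group these indices by the integer $j\ge0$ for which the maximum lies in $[2^j\epsilon^2,2^{j+1}\epsilon^2)$. In group $j$, the values $E(g_k)$ lie in $N$ intervals of length $2^{j+2}\epsilon^2$, and each step lowers $E$ by at least $c_12^j\epsilon^2$. Since $E(g_k)$ never increases, the group has at most $N(1+4/c_1)$ members. Only $O(\log(2+\rho/\epsilon))$ groups are nonempty. This proves (a), and the statement for quadratics follows by scaling.

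*Part (b).* Take $x^\star=0$. By Theorem 2, almost every trajectory tends to a stable cycle $(a,-a)$. The matrix $2H^{-1}-\gamma P^{-1}=\nabla^2F_0(g/\rho)$ is positive semidefinite, and is nonsingular by Lemma 3. Hence $\gamma P^{-1}H-I$ is diagonalizable, with eigenvalues $\nu_1,\dots,\nu_n\in(-1,1)$.

Since $T$ is odd, $y_k=(-1)^kx_k-a$ satisfies $y_{k+1}=-T(a+y_k)-a$. This map is smooth near zero, with derivative $\gamma P^{-1}H-I$. So $|y_k|=O(\theta^k)$ for some $\theta\in(0,1)$, and the midpoints converge linearly.

Express $y_k$ in an eigenbasis, and let $Y_k$ list its monomials of degrees $0,\dots,N$, where $N\ge1$ is now arbitrary. Taylor's formula gives

$$Y_{k+1}=AY_k+O(\theta^{(N+1)k}).$$

The matrix $A$ is triangular, and its diagonal entries are products of the $\nu_i$, including the empty product $1$. Consequently $(I+tA)\sum_k(-t)^kY_k$ extends holomorphically to $|t|<\theta^{-(N+1)}$.

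Since $(-1)^kx_k$ is a linear function of $Y_k$, the series $X(t)=\sum_kx_kt^k$ extends meromorphically to $\mathbb C$. Its poles have the form $-1/\pi$, with $\pi$ a nonzero product of the $\nu_i$. Put $\nu=\max\{0,-\min_i\nu_i\}$. A negative product has modulus at most $\nu$. All poles are therefore real and lie outside $(-1,1/\nu)$, where $1/0=\infty$.

For small $w$,

$$\sum_k\hat x(k)w^k=\frac2{2-w}\,X\Big(\frac w{2-w}\Big).$$

On the disk $|w|<2/(1+\nu)$, the real values of $w/(2-w)$ lie in $(-1/2,1/\nu)$. The right side is thus holomorphic on this disk, and

$$\limsup_k|\hat x(k)|^{1/k}\le\frac{1+\nu}2=\max\Big\{\frac12,\ 1-\frac\gamma2\lambda_{\min}(P^{-1}H)\Big\}.$$

Finally, $d=2a$ satisfies $Hd=2Pd$. An index $i$ that maximizes $|d_i|$ also maximizes $P_{ii}$, and row $i$ of this equation gives $2P_{ii}\le\|H\|_\infty$. Hence $\lambda_{\min}(P^{-1}H)\ge2m/\|H\|_\infty$. □

## Appendix F. Proof of Proposition 2

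Let $f(x)=x^THx/2$ and $s_k=\operatorname{sign}(g_k)$. Inequality (B.1) also holds for $\gamma=0$ and shows that the trajectory is bounded. It lies in $x_0+\alpha\mathbb Z^n$, so it is eventually periodic. By symmetry of $H$,

$$x_{k-1}^THx_k-x_k^THx_{k+1}=\alpha\,g_k\cdot(s_{k-1}+s_k).$$

Every coordinate contributes a nonnegative amount to the right side, and the sum over a period is zero. Thus, on the periodic orbit, $s_{k-1}=-s_k$ on the support of $s_k$. The supports are therefore nested, and by periodicity they are equal. It follows that $s_k=-s_{k-1}$ and $x_{k+1}=x_{k-1}$.

For the second statement, take

$$f(u,v)=\tfrac12(u^2+v^2)+\epsilon\,(\sin u\,\sin^3v-\sin^3u\,\sin v),$$

with $\epsilon>0$ small enough that $f$ is strongly convex. Its gradient at $(\alpha,0)$ is $(\alpha,-\epsilon\sin^3\alpha)$, so the next iterate is $(0,\alpha)$. A quarter turn preserves $f$ and commutes with the sign map. This gives the orbit

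$$(\alpha,0)\mapsto(0,\alpha)\mapsto(-\alpha,0)\mapsto(0,-\alpha)\mapsto(\alpha,0).$$

No partial derivative vanishes on it, so all nearby points take the same four steps. □
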